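# Shot-optimal quantum kernel classifiers and the price of the union bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum kernel classifier sees its kernel only through measurement shots, and training it under a chance constraint can greatly reduce the shots it needs. We ask how close efficient training can come to the fewest shots with which *any* kernel classifier labels a given dataset of $M$ points reliably. The answer depends on the circuit. For the SWAP test, with kernel values bounded away from one, a convex program attains the optimum on every dataset up to a constant factor. For the GATES (inversion) test, the usual union bound loses a factor $O(\log M)$ in shots per entry. We reduce the loss to $O(\log M/\log k)$ with about $M^k$ convex programs, and prove this trade-off optimal under the randomized Exponential Time Hypothesis. In polynomial time the union bound can be improved by any constant factor, and by an unbounded factor if and only if $\mathrm{FPT}=\mathrm{W[P]}$. The same trade-off and equivalence hold for linear joint chance constraints with Gaussian noise of arbitrary covariance.

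## I. Introduction

Kernel classifiers label a datapoint by a weighted sum of its similarities to reference points. In the quantum setting the similarities are state overlaps, estimated by running a circuit many times. Every prediction therefore has a measurement cost and some probability of changing when it is repeated.

Shastry, Jayakumar, Patel and Bhattacharyya [1] argued that shots should be spent on reproducing labels rather than kernel values. They bounded the shots sufficient for this task. They also introduced the ShofaR programs, which replace a joint chance constraint by convex constraints through a union bound. Their experiments showed large savings, and they asked how the lowest shot count for a given problem could be identified.

Sufficient conditions cannot tell us how much more could be saved. Here we compare training methods with the true optimum over all coefficients, under exact binomial statistics. This also determines how far an efficient method can improve on the union bound for Gaussian chance constraints in general.

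### A. Problem Setup

1. An *instance* has labels $y_i\in\{\pm1\}$ and rational kernel values $K_{ij}=|\langle\phi(\mathbf x_i)|\phi(\mathbf x'_j)\rangle|^2$ between $M$ datapoints and $m$ reference points. Both labels occur, and some exact kernel classifier separates them strictly.

2. A GATES shot on entry $(i,j)$ is a $\{0,1\}$ variable with mean $K_{ij}$. A SWAP shot is a $\{\pm1\}$ variable with the same mean. All shots are independent.

3. A *plan* consists of coefficients $\beta\in\mathbb R^m$, a bias $b$, and shot counts $N_j$, with $N_j\ge1$ whenever $\beta_j\ne0$. It errs on point $i$ if
$$y_i\Big(b+\sum_j\beta_jK_{ij}^{(N_j)}\Big)\le0,$$
where $K^{(N)}_{ij}$ is the mean of $N$ shots. It is *reliable* if, with probability at least $1-\delta$, it errs on no point.

4. $S^*$ is the least total $\sum_jN_j$ of a reliable plan. $N^*$ is the least $N$ of a reliable *uniform* plan, in which every $N_j=N$.

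Fix rational constants $0<\eta\le1/10$ and $0<\delta\le\eta/10$. For example, $\eta=0.1$ allows the value $\delta=0.01$ used in Ref. [1].

*Assumption 1.* For SWAP, $K_{ij}\le1-2\eta$. For GATES, $K_{ij}\in\{0,1\}\cup[\eta,1-\eta]$.

Depolarizing noise of fixed strength enforces the SWAP condition for some $\eta$. Our hard instances satisfy both conditions.

An algorithm has *ratio* $\rho$ if it returns a reliable uniform plan with
$$N\le\rho\,(N^*+\ln M).$$
The additive term matters only when $N^*<\ln M$, and it is negligible in our hard instances.

### B. Contributions

1. **The SWAP optimum is given by a convex program.** Theorem 1 determines $S^*$ up to a constant factor on every instance, and achieves constant ratio for uniform plans.

2. **The union bound can be improved at a known cost.** Theorem 2 achieves ratio $O(\ln M/\ln(k+1))$ for GATES by guessing the $k$ least reliable points. Theorem 3 obtains this ratio for arbitrarily correlated Gaussian noise by a different algorithm.

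3. **These improvements are optimal.** Theorem 4 gives a matching conditional lower bound, from polynomial time up to time $\exp(M^c)$. Theorem 5 shows that a sublogarithmic ratio in polynomial time is *equivalent* to $\mathrm{FPT}=\mathrm{W[P]}$.

4. **The circuits differ by more than a constant.** Their optimal costs can be exponentially far apart (Corollary 2), and the optimal total for GATES is hard to approximate (Corollary 3).

## II. Preliminaries

*Notation.* We write $[n]=\{1,\dots,n\}$, and $|I|$ for the bit length of the input. Positive constants $c,C$ may depend on $\eta,\delta$ and may change between occurrences. An entry is *noisy* if a shot on it is not deterministic. Define
$$\mu_i=y_i\Big(b+\sum_j\beta_jK_{ij}\Big),\qquad \tau_i^2=\sum_{j:\,(i,j)\text{ noisy}}\beta_j^2 .$$
For SWAP, $\tau_i=\|\beta\|_2$ for every $i$. We read $\exp(-t\mu_i^2/\tau_i^2)$ as zero when $\tau_i=0$.

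Let $f_i$ be the error probability at point $i$, and let $\lambda_i=\ln(1/f_i)$. By independence, a reliable plan satisfies
$$f_i\le\delta,\qquad \sum_if_i\le-\ln(1-\delta)\le2\delta. \tag{1}$$

**Fact 1 (Hoeffding).** If $\mu_i>0$ and every noisy entry of row $i$ receives at least $N$ shots, then $f_i\le\exp(-N\mu_i^2/2\tau_i^2)$.

**Fact 2 (ellipsoid method [2, Ch. 6]).** Suppose a polynomial-time test, given a rational point, either accepts it or returns a linear inequality that it violates. Suppose these inequalities come from a family of polynomially bounded bit length. Then in polynomial time one finds an accepted point or an infeasible system of polynomially many returned inequalities.

For finite $V\subset\mathbb R^n$ and standard Gaussian $\xi$, the *width* of $V$ is $\omega(V)=\mathbb E\max_{v\in V}|\langle v,\xi\rangle|$.

**Fact 3 (Gaussian width [3, 4]).** Let $r=\max_{v\in V}\|v\|_2$.

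- (a) $\omega(V)\le r\sqrt{2\ln(2|V|)}$, and the maximum defining $\omega(V)$ has variance at most $r^2$.
- (b) (Sudakov) If the points of $V$ are pairwise at least $\varepsilon$ apart, then $\varepsilon\sqrt{\ln|V|}\le C_0\,\omega(V)$ for an absolute constant $C_0$.
- (c) (Sudakov–Fernique) $\omega(\Pi V)\le\omega(V)$ for every linear contraction $\Pi$.
- (d) (Meka) For rational $V$, a factor-2 approximation of $\omega(V)$ is computable in deterministic polynomial time.

*Complexity assumptions* [5]. A problem with parameter $k$ is in FPT if it is decidable in time $f(k)|I|^{O(1)}$ for a computable $f$. It is in W[P] if it is decidable in such time with $f(k)\log|I|$ nondeterministic bits. Deciding whether a Boolean circuit accepts an input of Hamming weight $k$ is W[P]-complete. The *randomized Exponential Time Hypothesis* (rETH) states that, for some $\zeta>0$, no bounded-error algorithm decides $n$-variable 3SAT in time $O(2^{\zeta n})$.

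## III. Sampling Noise in Quantum Kernels

To compare with every reliable plan we need a converse to Fact 1.

**Lemma 1.** In a reliable plan, every $\mu_i>0$, and:

- (a) $\mu_i\ge c|\beta_j|/\sqrt{N_j}$ for each noisy entry $(i,j)$ with $\beta_j\neq0$;
- (b) if the plan is uniform, $\mu_i^2\ge c\,\tau_i^2\min(\lambda_i/N,1)$;
- (c) for SWAP with $S$ shots in total, $\mu_i^2\ge c\,\|\beta\|_1^2\lambda_i/S$.

The proof is in Appendix A.

**Corollary 1.** The coefficients of a reliable uniform plan satisfy
$$\sum_i\exp(-t\mu_i^2/\tau_i^2)\le\delta\qquad\text{for all }t\ge C(N+\ln M). \tag{2}$$

*Proof.* For large $C$, Lemma 1(b) gives $t\mu_i^2/\tau_i^2\ge\min\{2\lambda_i,\ln(2M/\delta)\}$. By (1), the sum is at most $\sum_if_i^2+\delta/2\le2\delta^2+\delta/2\le\delta$. ∎

## IV. Bounds on the Number of Measurements

For SWAP all the denominators in (2) coincide, so they can be removed by rescaling the classifier. For $r\in\{1,2\}$, define
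$$P_r=\inf_{\beta,b}\Big\{\|\beta\|_r^2:\ \mu_i\ge1\ \ \forall i,\quad\sum_ie^{-\mu_i^2}\le\delta\Big\}. \tag{OPT}$$
This program is convex because $e^{-x^2}$ is convex on $[1,\infty)$.

**Theorem 1 (Shot-optimal program).** On every SWAP instance,
$$cP_1\le S^*\le CP_1,\qquad cP_2\le N^*+\ln M\le C(P_2+\ln M).$$
A deterministic polynomial-time algorithm has ratio $O(1)$. A randomized polynomial-time algorithm returns a plan with $O(S^*)$ total shots that is reliable with probability at least $1-\delta$ over the algorithm's coins.

The proof is in Appendix A. The value $P_1$ gives a problem-dependent criterion of the kind sought in Ref. [1]. It accounts for the coefficients, the shot allocation and the whole distribution of margins.

The constructed plans are also reliable with GATES shots, but for that circuit they can be far from optimal.

**Corollary 2.** There are instances with $M=m+1$ for which $S^*=O(m\ln m)$ with GATES and $S^*=\Omega(2^m)$ with SWAP.

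The proof is in Appendix C. The worst-case variances of the two circuits differ only by a factor of four [1]. However, a GATES shot on orthogonal states has no noise, so a large coefficient disturbs only some datapoints. This same freedom makes optimal training hard.

## V. Chance Constraint Programming

*Relation to previous work.* A standard treatment of a joint chance constraint gives each of its $M$ rows the risk $\delta/M$ [6]. Refinements include Refs. [7, 8]. Xie, Ahmed and Jiang [9] proved that optimizing the division of risk is NP-hard in a distributionally robust model. Deo and Murthy [10] showed that the loss of the union bound stays bounded for a fixed program as $\delta\to0$. We instead fix $\delta$, let $M$ grow, and consider all algorithms.

### A. Ranking the least reliable points

Fix $t\ge1$ and an ordered list of $k$ distinct rows. Let $r_i$ be the position of row $i$ in the list, with $r_i=k$ for unlisted rows. Consider the second-order cone constraints
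$$\mu_i\ge1,\qquad \tau_i\le\kappa_i\mu_i,\qquad\text{where }\kappa_i=\sqrt{t/\ln(r_i/\delta)}. \tag{RANK}$$
When $k=1$, all rows are treated alike. This is the union bound, with noiseless entries omitted from the norm.

**Theorem 2 (Ranked program).** For GATES and $1\le k\le M$, there is a deterministic algorithm with ratio $O(\ln M/\ln(k+1))$ and running time $M^k|I|^{O(1)}$.

*Proof.* Take an optimal uniform plan and $t\ge C(N^*+\ln M)$. The $r$-th largest term in (2) is at most $\delta/r$. Listing the $k$ largest terms in order therefore makes (RANK) feasible, after scaling the classifier so that all $\mu_i\ge1$.

When (RANK) is feasible, Fact 2 finds a point with $\mu_i\ge1$ and $\tau_i\le2\kappa_i\mu_i$. To see this, choose rational $\kappa_i'\in[\kappa_i,1.2\kappa_i]$. If $\tau_i>2\kappa_i\mu_i>0$, restrict $\beta/\tau_i$ to the noisy entries of row $i$ and round toward zero to multiples of $1/(4m)$. The resulting $g$ has $\|g\|_2\le1$ and $\langle g,\beta\rangle\ge3\tau_i/4$. Thus $\langle g,\beta\rangle\le\kappa_i'\mu_i$ is violated, although it holds throughout (RANK).

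Use any point so found with
$$N=\left\lceil 24t\,\frac{\ln(M/\delta)}{\ln(k/\delta)}\right\rceil .$$
Fact 1 gives $f_i\le(\delta/r_i)^3$ on listed rows and $f_i\le(\delta/M)^3$ on the others. These bounds sum to less than $\delta$.

Try all lists for $t=1,2,4,\dots$ and stop at the first success. Then $t=O(N^*+\ln M)$. There are polynomially many doublings, because a separable instance has a separator of polynomial bit length. ∎

### B. Correlated noise

Shared calibration errors or reused measurement records correlate the rows. The following model covers Gaussian noise of any covariance.

**Definition 1 (Gaussian problem).** The input consists of a rational polyhedral cone $X\subseteq\mathbb R^d$ and rational linear maps $\mu_i:\mathbb R^d\to\mathbb R$ and $a_i:\mathbb R^d\to\mathbb R^n$, for $i\in[M]$. With $\xi$ standard Gaussian, $x\in X$ is *reliable at level $N$* if
$$\Pr\Big[\mu_i(x)+\langle a_i(x),\xi\rangle/\sqrt N>0\ \ \forall i\Big]\ge1-\delta .$$
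An algorithm has ratio $\rho$ if, given a level $N$ at which some point is reliable, it returns a point reliable at level $\rho N$.

Affine constraints and a threshold on a linear objective fit this form after homogenization. Ranking no longer suffices, since many correlated rows can each have risk close to $\delta$.

**Theorem 3 (Correlated program).** For the Gaussian problem and $2\le k\le M$, there is a deterministic algorithm with ratio $O(\ln M/\ln k)$ and running time $|I|^{O(k^3)}$.

The proof is in Appendix B. At a reliable point, the vectors $a_i/\mu_i$ cluster around $k$ unknown centres. Each failed convex program supplies a short list of directions, one of which reveals information about those centres. We update all centres by a common linear map, which keeps their width bounded.

### C. Optimality

**Theorem 4 (Optimal trade-off).** Assume rETH. There is $c>0$ with the following property. Let $k(M)$ be a nondecreasing integer function, computable in time polynomial in $\log M$, such that for large $M$,
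$$2\le k(M)\le M^c,\qquad k(2M)\le2k(M).$$
Then no bounded-error algorithm running in time $O(|I|^{k(M)})$ has ratio $c\ln M/\ln k(M)$, either for GATES or for the Gaussian problem.

Replacing $k$ by a fixed power of $k$ changes $\ln k$ only by a constant factor. Under rETH, for $k$ above a constant and in the stated range, Theorems 2–4 therefore give
$$\boxed{\ \text{best ratio in time }|I|^{k}\;=\;\Theta\!\left(\frac{\ln M}{\ln k}\right).\ }$$
In particular, a large constant ratio $\rho$ takes time $\exp(M^{\Theta(1/\rho)})$ when $|I|=M^{O(1)}$.

For polynomial time, we can identify the exact complexity assumption needed.

**Theorem 5 (Price of the union bound).** The following are equivalent.

1. $\mathrm{FPT}=\mathrm{W[P]}$.
2. For some computable, positive, nondecreasing, unbounded $\iota$, GATES has a deterministic polynomial-time algorithm with ratio $\ln M/\iota(M)$.
3. The Gaussian problem has such an algorithm.

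The same instances limit the optimization of nonuniform plans.

**Corollary 3.** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is $c>0$ such that no polynomial-time algorithm always finds a reliable GATES plan with at most $M^cS^*$ total shots.

The proofs are in Appendix C. The hard instances use $O(\log M)$ qubits and have at most three nonzero kernel values per datapoint, each in $[1/10,1/5]$.

### D. Benchmarks in literature

Gentinetta *et al.* [11] bound the shots used in training, and Refs. [12, 13] allocate training shots adaptively. For prediction, Gil-Fuster *et al.* [14] estimate a *given* score to precision $\varepsilon$ with $O(\|\beta\|_1^2/\varepsilon^2)$ shots. They also show that $\Theta(\|\beta\|_1/\varepsilon)$ coherent queries are optimal in the worst case.

The lower bound in Theorem 1 holds on each instance and against every choice of coefficients. To our knowledge, Theorems 4 and 5 give the first lower bounds matching the logarithmic loss of the union bound for Gaussian joint chance constraints.

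## VI. Summary and Outlook

For SWAP, convex training reaches the least possible shot count up to a constant. GATES can need exponentially fewer shots, but polynomial-time training must lose a logarithmic factor per entry unless $\mathrm{FPT}=\mathrm{W[P]}$. The union bound is then optimal up to constants, as it is for general Gaussian chance constraints.

*Scope.* Our constants depend on $\eta$ and $\delta$. We compare classifiers that are linear in the kernel estimates and fix their shot counts in advance. The hard instances use exact orthogonality, coefficients of exponential range, and datapoints distinct from the reference points. They do not show that typical datasets are hard.

*Possible extensions.* It remains open whether Theorem 1 has an analogue with constants independent of $\eta$. It would also be useful to know how much adaptive shot allocation can save over $P_1$.

## References

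[1] A. Shastry, A. Jayakumar, A. D. Patel and C. Bhattacharyya, *Shot-frugal and robust quantum kernel classifiers*, arXiv:2210.06971.

[2] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization* (Springer, 1988).

[3] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford, 2013).

[4] R. Meka, *A polynomial time approximation scheme for computing the supremum of Gaussian processes*, Ann. Appl. Probab. 25 (2015).

[5] J. Flum and M. Grohe, *Parameterized Complexity Theory* (Springer, 2006).

[6] A. Nemirovski and A. Shapiro, *Convex approximations of chance constrained programs*, SIAM J. Optim. 17 (2006).

[7] W. Chen, M. Sim, J. Sun and C.-P. Teo, *From CVaR to uncertainty set*, Oper. Res. 58 (2010).

[8] N. Jiang and W. Xie, *ALSO-X and ALSO-X+*, arXiv:2012.04763.

[9] W. Xie, S. Ahmed and R. Jiang, *Optimized Bonferroni approximations of distributionally robust joint chance constraints*, Math. Program. 191 (2022).

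[10] A. Deo and K. Murthy, *The scaling behaviors in achieving high reliability via chance-constrained optimization*, arXiv:2504.07728.

[11] G. Gentinetta, A. Thomsen, D. Sutter and S. Woerner, *The complexity of quantum support vector machines*, Quantum 8, 1225 (2024).

[12] J. Xu, C. Li, D. Zeng, J. Paisley and Q. Zhao, *AQKA: Active quantum kernel acquisition under a shot budget*, arXiv:2605.14672.

[13] A. Miroszewski, *Adaptive measurement allocation for learning kernelized SVMs under noisy observations*, arXiv:2605.22275.

[14] E. Gil-Fuster, S. Shin, S. Jerbi, J. Eisert and M. J. Kramer, *Optimal algorithmic complexity of inference in quantum kernel methods*, arXiv:2604.15214.

[15] S. Montgomery-Smith, *The distribution of Rademacher sums*, Proc. Amer. Math. Soc. 109 (1990).

[16] D. Marx, *Completely inapproximable monotone and antimonotone parameterized problems*, J. Comput. Syst. Sci. 79 (2013).

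[17] C. Umans, *Hardness of approximating $\Sigma_2^p$ minimization problems*, FOCS (1999).

[18] V. Guruswami, B. Lin, X. Ren and X. Zheng, *On the approximability of parameterized minimum monotone satisfying assignment*, arXiv:2607.06852.

## Appendix A: Proofs of the measurement bounds

### Proof of Lemma 1

Under Assumption 1, a noisy shot takes two values at least one apart, each with probability at least $\eta$. Its variance is at least $\eta/2$. If one value has probability $q$, its kurtosis is $1/q+1/(1-q)-3\le1/\eta$.

Let $Z$ be a sum of independent centred noisy shots with weight vector $\theta$, and let $\sigma^2=\mathbb EZ^2$. Then $\mathbb EZ^4\le\sigma^4/\eta$, so Hölder's inequality gives $\mathbb E|Z|\ge\sigma\sqrt\eta$. Since $\mathbb EZ=0$, Cauchy–Schwarz gives
$$\frac{\sigma\sqrt\eta}{2}\le\mathbb E\max(-Z,0)\le\frac{\sigma\sqrt\eta}{10}+\sigma\sqrt{\Pr[Z\le-\sigma\sqrt\eta/10]} .$$
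Using $\sigma\ge\sqrt{\eta/2}\,\|\theta\|_2$, we obtain
$$\Pr\Big[Z\le-\frac\eta{15}\|\theta\|_2\Big]\ge p:=\frac\eta7>\delta . \tag{3}$$
This also holds when $\theta=0$.

Apply (3) to all noisy shots of row $i$, whose weights are $y_i\beta_j/N_j$. Since $f_i<p$, we get $\mu_i>0$ and (a).

For the other parts we split the shots into groups, as in Ref. [15]. Put $g_i=\lceil\lambda_i/\ln(1/p)\rceil-1$, with $g_i=\infty$ if $f_i=0$. Then $g_i\ge\max\{1,\lambda_i/(2\ln(1/p))\}$, and $f_i<p^g$ for every finite $g\le g_i$. For any partition into $g$ groups $G$, the event in (3) occurs in all groups with probability at least $p^g$. Hence
$$\mu_i>\frac\eta{15}\sum_G\|\theta_G\|_2. \tag{4}$$

For (b), view the plan as $N$ rounds with one shot per entry. Take $g=\min(g_i,N)$ groups of at least $N/(2g)$ rounds each. Then $\|\theta_G\|_2\ge\tau_i/\sqrt{2gN}$, and (4) gives (b).

For (c), some outcome string produces the label $-y_i$, because the plan is reliable on a point of that label. On point $i$, this string has probability at least $\eta^S$. Thus $f_i\ge\eta^S$ and $g_i<S$. Take $g=g_i$ groups of at most $2S/g$ shots. Then $\|\theta_G\|_2\ge\|\theta_G\|_1\sqrt{g/(2S)}$ and $\sum_G\|\theta_G\|_1=\|\beta\|_1$, so (4) gives (c). ∎

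### Proof of Theorem 1

*Lower bounds.* Take a reliable plan with $S$ total shots. By Lemma 1(c), we can rescale it so that $\|\beta\|_1^2=CS$ and $\mu_i^2\ge2\lambda_i$ for all $i$. By (1) it is then feasible for (OPT). Thus $P_1\le CS^*$.

Similarly, rescale an optimal uniform plan so that $\|\beta\|_2^2=C(N^*+\ln M)$. Corollary 1 makes it feasible, which bounds $P_2$.

*Upper bounds.* Let $(\beta,b)$ be feasible for (OPT). By Fact 1, the uniform plan with $N=\lceil2\|\beta\|_2^2\rceil$ is reliable.

For the total count we use Maurey's sampling argument. Put $A=\|\beta\|_1$. Adding the margins of two oppositely labelled points shows that $A\ge2$. Draw $S=\lceil4A^2\rceil\le5A^2$ columns independently with probabilities $|\beta_j|/A$. For each draw of $j$, use one shot with weight $A\operatorname{sgn}(\beta_j)/S$.

Over both the draws and the shots, the score is $b$ plus a mean of $S$ independent variables in $[-A,A]$. Its expectation is the exact score. Hoeffding's inequality gives
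$$\mathbb E_{\rm draws}\sum_if_i\le\sum_ie^{-2\mu_i^2}\le\delta^2 .$$
By Markov's inequality, the drawn plan is reliable with probability at least $1-\delta$.

*Computation.* Let $\chi$ interpolate $2^{-x^2}$ linearly at the integers $1,\dots,\lceil\log_2(2M/\delta)\rceil$ and be constant afterwards. It is convex, and for $x\ge1$,
$$e^{-x^2}\le\chi(x),\qquad \chi(4x)\le e^{-2x^2}+\delta/(2M).$$
Replace $e^{-\mu_i^2}$ by $\chi(\mu_i)$ in (OPT). Every point feasible for the new program is feasible for the old one. Four times any old feasible point is feasible for the new one. The new program is linear for $r=1$ and convex quadratic for $r=2$. It therefore gives a factor-16 approximation in polynomial time. ∎

## Appendix B: Proof of Theorem 3

A reliable point has all $\mu_i>0$ and stays reliable at higher levels. Round $N$ up to a power of four and absorb it into the maps $a_i$. We may thus assume that some $x^*$ is reliable at level 1, scaled so that $\mu_i(x^*)\ge1$. Write
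$$v_i(x)=a_i(x)/\mu_i(x),\qquad V(x)=\{v_i(x):i\in[M]\}.$$

**Reliability and width.** By symmetry,
$$\Pr\big[\max_i|\langle v_i(x^*),\xi\rangle|\ge1\big]\le2\delta .$$
Hence $\|v_i(x^*)\|_2\le1$. The maximum has median at most 1, and variance at most 1 by Fact 3(a). It follows that $\omega(V(x^*))\le2$.

Conversely, by Markov's inequality, a point with positive margins and $\omega(V(x))\le W$ is reliable at level $(W/\delta)^2$. It suffices to find such a point with $W=O(\sqrt{\ln M/\ln k})$.

Choose a rational $\varepsilon$ between $2C_0/\sqrt{\ln k}$ and $4C_0/\sqrt{\ln k}$. Increasing $k$ to a fixed constant if necessary, assume $\varepsilon\le1$. By Fact 3(b), a maximal $\varepsilon$-separated subset of $V(x^*)$ has at most $k$ points. List them as $u_1,\dots,u_k$, allowing repetitions. Every $v_i(x^*)$ is within $\varepsilon$ of some $u_l$. The algorithm does not know these points.

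**The convex test.** The algorithm maintains centres $c_1,\dots,c_k$, initially zero. It abandons any branch on which a centre has norm above 3. The test accepts $x$ if $x\in X$ and
$$\mu_i(x)\ge1,\qquad \operatorname{dist}\big(v_i(x),\operatorname{conv}\{c_l\}\big)\le4\varepsilon\qquad\forall i .$$
A violated linear condition is returned directly.

Otherwise, suppose some $v_i(x)$ has distance $D>4\varepsilon$ from the hull. Its nearest point, found by convex quadratic programming, gives a unit vector $g_0$ with $\langle g_0,v_i(x)-c_l\rangle\ge D$ for all $l$. Choose $g$ on a fixed grid of polynomial precision with $\|g\|_2\le1$ and $\|g-g_0\|_2\le\varepsilon/6$. Since $\|v_i(x)-c_l\|_2\le D+6$,
$$\langle g,v_i(x)-c_l\rangle\ge D-\varepsilon(D+6)/6>2\varepsilon .$$
The test returns the violated linear inequality
$$\langle g,a_i(x)\rangle\le\big(\max_l\langle g,c_l\rangle+2\varepsilon\big)\,\mu_i(x). \tag{5}$$

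**Branching.** Put $J=\lceil4k/\varepsilon^2\rceil$ and $\gamma=\varepsilon/(2J)$. Apply Fact 2. If it finds an accepted point, record that point and end the branch. Otherwise, branch over

- the vector $g$ of one inequality (5) in the infeasible system, and
- numbers $\alpha_1,\dots,\alpha_k\in\gamma\mathbb Z\cap[-2,2]$.

Replace every $c_l$ by $c_l+\alpha_lg$ and repeat, allowing at most $J$ updates.

**One branch succeeds.** The point $x^*$ violates some inequality of each infeasible system, necessarily one of the form (5). Choose its vector $g$. Taking $u_l$ within $\varepsilon$ of the corresponding $v_i(x^*)$ gives
$$\langle g,u_l-c_l\rangle>\varepsilon\quad\text{for some }l. \tag{6}$$
For *every* $l$, choose $\alpha_l$ within $\gamma$ of $\langle g,u_l-c_l\rangle$.

The update multiplies each residual $u_l-c_l$ by the contraction $\mathbb 1-gg^\top$ and adds an error of norm at most $\gamma$. After at most $J$ updates, therefore,
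$$\|u_l-c_l-\Pi u_l\|_2\le\varepsilon/2\qquad\forall l, \tag{7}$$
where $\Pi$ is the product of these contractions. In particular, $\|c_l\|_2\le3$, and the required $\alpha_l$ lie in $[-2,2]$.

By (6) and (7), each failure gives $\langle g,\Pi u_l\rangle>\varepsilon/2$ for some $l$. Also,
$$\|(\mathbb 1-gg^\top)z\|_2^2\le\|z\|_2^2-\langle g,z\rangle^2 .$$
The potential $\sum_l\|\Pi u_l\|_2^2$ starts at most $k$ and falls by more than $\varepsilon^2/4$ per update. This branch therefore accepts a point $x$ within $J$ updates.

By (7), every $v_i(x)$ is within $5\varepsilon$ of $\operatorname{conv}\{u_l-\Pi u_l\}$. Fact 3(c) bounds the width of $\{u_l-\Pi u_l\}$ by $2\omega(\{u_l\})\le4$. Applying Fact 3(a) to the $M$ remainders gives
$$\omega(V(x))\le4+5\varepsilon\sqrt{2\ln(2M)}=O\big(\sqrt{\ln M/\ln k}\big). \tag{8}$$
Using Fact 3(d), output a recorded point whose width is certified to be within a constant factor of this bound.

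**Running time.** We have $J=O(k\ln k)$, and each update is specified by $O(\log|I|+k\log k)$ bits. A branch is thus specified by $O(k^3\log|I|)$ bits. The fixed grids keep all bit lengths polynomial, so a branch runs in time polynomial in $|I|$ and $k$. Enumerating all branches proves the theorem. ∎

## Appendix C: Proofs of the lower bounds

We encode satisfiability by a monotone circuit, and then encode the circuit by a dataset. An input to a monotone circuit is identified with the set $T$ of input wires equal to 1.

### 1. A monotone decoder

The following tool uses Marx's idea of taking an AND over a family of hash functions [16]; see also Ref. [18]. Encoding a witness by its neighbours in an expanding graph goes back to Umans [17].

Let $\Psi$ be a Boolean circuit on $R$ blocks of $\ell$ bits, and put $Q=2^\ell$. A *prefix* is a string of at most $R$ blocks. Assign each nonempty prefix $\pi$ a set $\Gamma(\pi)\subseteq U$, computed by a given circuit. Call $\pi$ *alive for $T\subseteq U$* if $\Gamma(\pi')\subseteq T$ for every nonempty initial segment $\pi'$ of $\pi$.

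**Lemma 2.** Given $\Lambda$, one can construct a monotone circuit $F$ with input wires $U$ such that:

- (a) $F(T)=1$ if a satisfying assignment of $\Psi$ is alive for $T$;
- (b) $F(T)=0$ if $\Psi$ is unsatisfiable and at most $\Lambda$ prefixes are alive for $T$.

The construction time is polynomial in $Q,R,|U|,\Lambda$ and the sizes of the given circuits.

*Proof.* Encode a bit $z$ by the pair of wires $(z,\neg z)$. By De Morgan's laws, every Boolean circuit has a monotone version of proportional size that is correct on this encoding. Write $\langle\!\langle\cdot\rangle\!\rangle$ for that version.

Identify prefixes with distinct integers below $2^{R\ell+1}$. For a modulus $h$, build tables at levels $0,\dots,R$, each with $h$ cells. A level-$r$ cell has a flag and wires encoding $r$ blocks. At level 0, only the cell indexed by the residue of the empty prefix has its flag set.

For each cell at level $r-1$ and each of the $Q$ block values, form a candidate $\pi$ by appending that block to the cell's wires. For each cell $v$ at level $r$, compute
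$$\mathrm{send}=\mathrm{flag}\ \wedge\ \langle\!\langle\pi\equiv v\bmod h\rangle\!\rangle\ \wedge\ \bigwedge_{u\in U}\Big([u\in T]\vee\langle\!\langle u\notin\Gamma(\pi)\rangle\!\rangle\Big).$$
The flag of $v$ is the OR of these signals over all candidates. Each other wire of $v$ is the OR, over candidates, of the signal ANDed with the corresponding candidate wire.

Let $F_h$ be the OR of $\mathrm{flag}\wedge\langle\!\langle\Psi\rangle\!\rangle$ over the level-$R$ cells. Define
$$F=\bigwedge_{h\le\bar h}F_h,\qquad \bar h=(R\ell+1)\Lambda^2+7 .$$

By induction and monotonicity, the cell of each alive prefix has its flag set, and its wires dominate the encoding of that prefix. This holds for every $h$, even with collisions, and proves (a).

For (b), the product of the positive pairwise differences of the alive prefixes is below $2^{\bar h}$. Since $\operatorname{lcm}(1,\dots,\bar h)\ge2^{\bar h}$ for $\bar h\ge7$, some $h\le\bar h$ divides none of them. For this $h$, induction shows that each cell is either entirely zero or holds exactly one alive prefix. As $\Psi$ is unsatisfiable, $F_h(T)=0$. ∎

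We use two choices of $\Gamma$. In each, at most $\Lambda$ prefixes are alive whenever $|T|\le L$, and any assignment is alive for some $T$ of size at most $w$.

*Direct encoding.* Take $U=[R]\times[Q]$, and let $\Gamma(\pi_1\dots\pi_r)=\{(r,\pi_r)\}$. Then we may take
$$w=R,\qquad L=\lfloor Q^{1/R}\rfloor,\qquad \Lambda=(R+1)Q .$$

*Random encoding.* Take $U=[Q^2]$, and let $\Gamma(\pi)=\{H(\pi,1),\dots,H(\pi,R+4)\}$. Here $H$ has uniform, $Q(R+4)$-wise independent values. A random polynomial over a binary field, truncated to $2\ell$ bits, gives such an $H$ with circuit size polynomial in $Q,R$.

There are at most $Q^{R+1}$ nonempty prefixes. The probability that some set of size $Q$ contains $\Gamma(\pi)$ for $Q$ of them is at most
$$Q^{2Q}\,Q^{(R+1)Q}\,Q^{-(R+4)Q}=Q^{-Q}.$$
Outside this event, we may take
$$w=R(R+4),\qquad L=\Lambda=Q .$$

### 2. From circuits to quantum datasets

**Lemma 3.** Let $F$ be a monotone circuit without constants, with $s$ nodes, in which every gate has two distinct predecessors. For $s$ above a fixed constant, one can construct in polynomial time a kernel matrix and labels with $M,m=\Theta(s)$ such that, for GATES:

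- (a) If $F$ accepts a set of size at most $w$, then $N^*\le Cs^2\ln(w+1)$ and $S^*\le Cs^2w\ln(w+1)$.
- (b) From any reliable plan one can compute in polynomial time a set $T$ with $F(T)=1$. The plan has at least $cs^2|T|$ total shots. If it is uniform, then $N\ge cs^2\ln(|T|+1)$.

The assertions about $N$ also hold for a corresponding Gaussian problem.

*Proof.* Number the nodes topologically by $[s]$, and put $q=\lceil\log_2(3s)\rceil$. Introduce variables $E$, then $A_v,B_v$ for each node $v$, and $A'_t,B'_t$ for $0\le t\le q$. Identify $B'_q$ with $B_{\rm out}$, the variable of the output node.

Each variable has one column. The classifier coefficient of that column is the variable itself for $E,A,A'$, and its negative for $B,B'$.

Each inequality below defines one datapoint. Its kernel values are the absolute values of the displayed coefficients divided by ten. Its label is $+1$ for "$>1$" and $-1$ for "$<1$".

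- **(G0)** $0<1$ and $E<1$.
- **(G1)** For each input $u$: $A_u-B_u+2E>1$ and $A_u-(1+1/s)B_u<1$.
- **(G2)** For each gate $v$ with predecessors $v',v''$: $A_v-2B_v+2E>1$. For OR, add $A_v-B_{v'}-B_{v''}<1$. For AND, add $A_v-B_{v'}<1$ and $A_v-B_{v''}<1$.
- **(G3)** $A'_0>1$ and $2A'_0-B'_0<1$. For $t\in[q]$: $A'_t-2B'_{t-1}>1$ and $A'_t-B'_t<1$.

When $b=-1/10$, each margin is one tenth of the slack in its inequality. Every row of $K$ sums to at most $1/2$. The matrix is realized by the reference states $|j\rangle$ and the data states
$$|\phi(\mathbf x_i)\rangle=\sum_j\sqrt{K_{ij}}\,|j\rangle+\sqrt{1-\textstyle\sum_jK_{ij}}\;|0\rangle .$$

*Part (a).* Evaluate $F$ on an accepted set of size at most $w$. Take $b=-1/10$ and $E=3/4$, and assign the other variables as follows.

- At false nodes, $A_v=B_v=0$.
- At true nodes, $B_v=8^{q+1+s-v}$. Take $A_v=4B_v$ at gates and $A_v=(1+1/(2s))B_v$ at inputs.
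- In the chain, $A'_0=2$, $A'_t=4\cdot8^t$ for $t\ge1$, and $B'_t=8^{t+1}$ for $t<q$.

Call the sum of the variables occurring in a row its *mass*. It bounds $\tau_i$ from above.

The two rows of a true input $u$ have slack at least $B_u/(2s)$ and mass at most $3B_u$. These at most $2w$ *critical* rows satisfy $\mu_i\ge\tau_i/(60s)$.

Every other row has positive slack of at least one third of its mass. For the "$<1$" rows of (G2), and those of (G3) with $t\ge1$, this holds because the $A$-variable is at most half the sum of the $B$-variables. For the remaining rows, the pairs (slack, mass) are
$$(1,0),\quad(\tfrac14,\tfrac34),\quad(2B_v+\tfrac12,\ 5B_v+\tfrac34),\quad(1,2),\quad(5,10),\quad(2\cdot8^t-1,\ 5\cdot8^t).$$
Thus noncritical rows satisfy $\mu_i\ge\tau_i/30$.

By Fact 1, it suffices to use $Cs^2\ln(w+1)$ shots on the at most $2w+1$ columns occurring in critical rows, and $C\ln s$ shots on the others. Using the larger count everywhere gives the uniform plan.

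*Part (b).* By Lemma 1, all margins are positive. The row $0<1$ forces $b<0$. Rescale so that $b=-1/10$; all displayed inequalities then hold. Define
$$T=\{u\text{ an input}:B_u>2s\}.$$

Since $E<1$, the rows (G2) imply $B_v<1+(B_{v'}+B_{v''})/2$ at an OR gate. At an AND gate they imply $B_v<1+B_{v'}/2$ for either predecessor $v'$. By induction, every node $v$ that is false on $T$ has $B_v\le2s+v\le3s$.

On the other hand, (G3) gives $B'_0>1$ and $B'_t>2B'_{t-1}$. Hence $B_{\rm out}>2^q\ge3s$. Therefore $F(T)=1$, and in particular $T\ne\emptyset$.

For $u\in T$, the two slacks in (G1) sum to $B_u/s+2E<2B_u/s$. Each of these rows therefore has
$$\mu_i<B_u/(5s)\le\tau_i/(5s).$$
By Lemma 1(a), the column of $B_u$ receives at least $cs^2$ shots. This proves the total bound.

By (1), one of these rows has $f_i\le2\delta/|T|\le1/(|T|+1)$. For a uniform plan, Lemma 1(b) gives
$$\frac1{25s^2}\ge c\min\Big\{\frac{\ln(|T|+1)}N,\,1\Big\}.$$
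For large $s$ the minimum cannot equal 1, which proves the uniform bound.

*Gaussian version.* Put an independent standard Gaussian error, divided by $\sqrt N$, on every nonzero entry. For $z=\sqrt N\mu_i/\tau_i\ge0$, we have $e^{-z^2}/4\le f_i\le e^{-z^2/2}$. Thus (1), Fact 1 and Lemma 1(b) remain valid, and the same proof applies. ∎

### 3. Completing the proofs

Suppose an algorithm has ratio $\rho$. Given $\Psi$ and an encoding, construct $F$ by Lemma 2. If $F$ is constant, its value decides satisfiability. Otherwise, remove its constants and repeated predecessors, reduce its fan-in to two, and apply Lemma 3.

Run the algorithm for its stated time, supplying the level $Cs^2\ln(w+1)$ in the Gaussian case. Extract $T$ from its output. Declare $\Psi$ satisfiable exactly when this succeeds with $F(T)=1$ and $|T|\le L$.

For a valid encoding, Lemma 2(b) excludes false acceptance. If $\Psi$ is satisfiable, Lemmas 2(a) and 3 give $F(T)=1$ and
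$$\ln(|T|+1)\le C\rho\ln(w+1). \tag{9}$$
This remains true if we pad the instance with polynomially many copies of the noiseless row $0<1$.

**Proof of Theorem 4.** Let $\Psi$ be a 3CNF formula on $n$ variables, and use the random encoding with $R=\lceil n/\ell\rceil$. There is an absolute integer $a$ such that, for $R\le Q$ and large $Q$, the instance has at most $Q^a$ rows and columns. Pad it to $M=Q^a$ rows.

For a large constant $A$, choose the largest $\ell$ with
$$A\,\ell\,k(2^{a\ell})\le n,$$
and write $k=k(M)$. Maximality and the doubling condition give $n<2^{a+1}A\ell k$, so $R\le Ck$. If the constant $c$ in the theorem is below $1/a$, then $R\le Q$ for large $n$, as required.

The whole decision procedure takes time $2^{O(\ell k)}n^{O(1)}$. This is $O(2^{\zeta n})$ once $A$ is large enough.

Since $w=R(R+4)$ and $k\ge2$, we have $\ln(w+1)\le C\ln k$. With $\rho=c\ln M/\ln k$, inequality (9) becomes
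$$\ln(|T|+1)\le Cc\,a\ln Q ,$$
where $C$ does not depend on $c$. For small $c$, this gives $|T|\le Q=L$. The encoding fails with probability at most $Q^{-Q}$. We have decided 3SAT with bounded error, contradicting rETH. ∎

**Proof of Theorem 5.** Suppose statement 2 or 3 holds. Take a circuit of size $z$, and ask whether it accepts an input of weight $R\le z$. Put $\ell=\lceil\log_2z\rceil$. Let $\Psi$ check that its $R$ blocks name distinct input positions forming an accepted input.

Use the direct encoding, so that $Q\le M\le Q^{O(1)}$. Inequality (9) gives
$$\ln(|T|+1)\le\frac{C\ln Q\,\ln(R+1)}{\iota(Q)} .$$
If $\iota(Q)\ge CR\ln(R+1)$, then $|T|\le L$, and the decision procedure is correct. Otherwise $Q$ is bounded by a computable function of $R$, and exhaustive search suffices. This places a W[P]-complete problem in FPT.

Conversely, assume $\mathrm{FPT}=\mathrm{W[P]}$. The algorithm of Theorem 3 searches for a successful string of $O(k^3\log|I|)$ bits, and checks success in time polynomial in $|I|$ and $k$. So does the algorithm of Theorem 2, for each $t$.

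Deciding whether a given partial string extends to a successful one is in W[P]. Fixing the bits one at a time therefore implements either algorithm in time $f(k)|I|^{O(1)}$, for a computable $f$.

Let $k(M)$ be the largest $k\in\{2,\dots,M\}$ for which a fixed machine writes $f(2),\dots,f(k)$ in unary within $M$ steps. Take $k(M)=2$ if there is none. This function is nondecreasing, unbounded and computable in time polynomial in $M$. The resulting algorithms run in polynomial time with ratio $O(\ln M/\ln k(M))$. ∎

**Proof of Corollary 3.** For an $n$-variable 3CNF formula, use the random encoding with $n^6\le Q<2n^6$. Then $w=O(n^2)$ and $M\le Q^a$. If the formula is satisfiable, Lemma 3 turns a reliable plan with at most $M^{1/(2a)}S^*$ shots into an accepted set with
$$|T|\le C\sqrt Q\,w\ln(w+1)\le Q$$
for large $n$. The same decision procedure then places 3SAT in BPP. ∎

**Proof of Corollary 2.** Keep only the row $0<1$ and the rows (G3), giving $B'_q$ its own column. Then $m=2q+2$ and $M=m+1$.

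The assignment in Lemma 3(a), with $B'_q=8^{q+1}$, has $\mu_i\ge\tau_i/30$ for GATES. By Fact 1, $O(\ln m)$ shots per entry suffice.

Every point feasible for (OPT) has $b\le-1$, so the chain forces $\|\beta\|_1\ge2^q$. Thus $P_1\ge4^q$, and Theorem 1 gives $S^*=\Omega(2^m)$ for SWAP. ∎
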